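# Shaping the Noise: Second-Order Methods for Private Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private online convex optimization against an oblivious adversary. For arbitrary Lipschitz convex losses in $d$ dimensions, we give a polynomial-time $(\varepsilon,\delta)$-private algorithm with expected regret $O(\sqrt T)+\tilde O(d^{3/4}/\varepsilon)$. The previous bound whose privacy term is free of polynomial dependence on $T$ was $\tilde O(d^2\sqrt T+d^5/\varepsilon)$, and it required time $T^{O(d)}$. For approximate privacy, our result answers the question of Asi, Feldman, Kale, Koren, Singhal and Talwar of whether the optimal rate in $T$ and $\varepsilon$ can be attained in polynomial time. The algorithm shapes its noise using the curvature of past losses, and deletes that curvature when it stops being valid. We do not determine the optimal exponent of $d$.

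## 1 Introduction

A model that is updated as users arrive is also published as users arrive. Each version may reveal something about every earlier user, so privacy must be guaranteed for the whole sequence. How much regret does this cost?

For linear losses the answer is known. The learner maintains a noisy running sum of gradients and has regret $\tilde O(\sqrt T+\sqrt d/\varepsilon)$ [AS17]. The noise has mean zero, so a linear loss does not notice it. A general convex loss does. If the learner sits at a kink, every perturbation increases its loss, and the same method has regret $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$ [KMS+21].

Must the learner keep paying for its noise? Asi et al. [AFK+26] recently showed that it need not. They run a private experts algorithm on a net of the domain and obtain regret $\tilde O(d^2\sqrt T+d^5/\varepsilon)$, which is optimal up to logarithmic factors in every fixed dimension. The net has $T^{O(d)}$ points. They leave open whether this rate can be achieved in polynomial time with polynomial dependence on $d$.

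### 1.1 Our Results and Techniques

We give a polynomial-time algorithm with regret $O(\sqrt T)+\tilde O(d^{3/4}/\varepsilon)$. It needs neither smoothness nor strong convexity, and the constant in the first term is absolute.

Noise is costly only in directions where the smoothed loss is curved, and in those directions a learner can afford a smaller learning rate and less noise. An informal calculation shows what to expect. With regularization $\lambda$, the iterate carries noise $\sigma\approx1/(\varepsilon\lambda)$ per coordinate. Suppose we add an $r$ fraction of each smoothed Hessian to the regularizer. Each direction then costs about $\lambda\sigma^2/r$ before its noise dies out, and the regret is about $T/\lambda+\lambda+d/(r\varepsilon^2\lambda)$. The Hessians can be summed privately for $r$ up to about $1/\sqrt d$, which gives $d^{3/4}/\varepsilon$. There are two obstacles to making this rigorous.

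First, the added curvature is justified only within distance $\sigma/r$ of the point where it was measured, and the learner must travel much farther. We let each past loss delete some of its curvature whenever the learner has moved that far. Our main geometric result shows that $\tilde O(\sqrt d)$ deleted directions per move keep the remaining curvature valid. Each move also earns negative regret, enough to pay for those directions. Because curvature is only ever deleted, each user's contribution changes little over time, and the total can be tracked privately.

Second, the noise affects later gradients, so its cost does not average to zero. We handle this with a stack of logarithmically many learners. Each averages its proposal with the point of the learner below, and measures curvature at that point. This lets us evaluate the cost of the noise at a point that is independent of it.

### 1.2 Related Work

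Private online convex optimization was introduced by Jain et al. [JKT12]. Smith and Thakurta [ST13], Agarwal and Singh [AS17], and Kairouz et al. [KMS+21] combine follow-the-leader methods with tree aggregation [DNPR10, CSS11]. Our algorithm belongs to this family, but learns the shape of its noise.

A second family limits the number of switches [AFKT23, AKST23]. Its best bound is $\tilde O(\sqrt T+T^{1/3}\sqrt d/\varepsilon^{2/3})$, due to Asi et al. [AKLT24]. The algorithm of [AFK+26] instead limits the number of distinct experts used. Like ours, it spends negative regret earned earlier. It satisfies pure privacy and does not need convexity, and our algorithm has neither property. The lower bound $\Omega(\min\{T,\sqrt T+\sqrt d/\varepsilon\})$ holds already for stochastic losses [BST14, BFTT19].

Online Newton steps [HAK07] on Gaussian-smoothed losses, with restarts paid for by negative regret, are used in bandit convex optimization [BLE17, LG23, FHLM24, BJLR26]. There the learner is typically confined to a region in which its curvature estimates remain valid. We allow it to leave, and repair the estimates. Our repair rule follows the idea of blocking dangerous directions from discrepancy minimization [LM15]. We also use individual privacy accounting [FZ21] and the Nyström approximation [WS01]. The averaging in our stack resembles online boosting [BHKL15].

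### 1.3 Summary of Results

Table 1 compares the bounds. Up to logarithmic factors, ours is at most that of [AKLT24] whenever the latter is below the trivial bound $T$, and at most that of [KMS+21] whenever $\varepsilon T\ge d$.

| method | regret | privacy | when the bound is $\sqrt T$, with no factor of $d$ or $\varepsilon$ |
|---|---|---|---|
| [KMS+21] | $d^{1/4}\sqrt{T/\varepsilon}$ | approximate | never |
| [AKLT24] | $\sqrt T+T^{1/3}\sqrt d/\varepsilon^{2/3}$ | approximate | $T\ge d^3/\varepsilon^4$ |
| [AFK+26], time $T^{O(d)}$ | $d^2\sqrt T+d^5/\varepsilon$ | pure | never |
| Theorem 4.7, polynomial time | $\sqrt T+d^{3/4}/\varepsilon$ | approximate | $T\ge d^{3/2}/\varepsilon^2$ |

*Table 1: Regret for Lipschitz convex losses, omitting logarithmic factors.*

## 2 Model and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, with diameter at most 1 and $0\in\mathcal X$. The adversary fixes convex 1-Lipschitz functions $f_1,\dots,f_T$ on $\mathcal X$ in advance. In round $t$ the learner plays a point of $\mathcal X$ and then sees $f_t$. Its *regret* is its total loss minus $\min_{u\in\mathcal X}\sum_tf_t(u)$.

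**Definition 2.1 (Privacy [BS16]).** An algorithm is $\rho$-zCDP if, for any two loss sequences differing in one round and every $\alpha>1$, the order-$\alpha$ Rényi divergence between the distributions of its sequence of plays is at most $\alpha\rho$.

Such an algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta>0$ [BS16].

The learner can project onto $\mathcal X$, and can query values and subgradients (of norm at most 1) of past losses. We work in real arithmetic with Gaussian sampling and eigendecomposition. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ are the operator, Frobenius and nuclear norms. The letter $\zeta$ denotes a standard Gaussian vector.

### 2.1 Conventions

Let $L=\lceil\log_2(dT)\rceil$ and $K=L^c$, where $c$ is a large absolute constant. We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$ that does not depend on $c$. Thus $a\lesssim b/\sqrt K$ makes $a$ smaller than any fixed fraction of $b$. We write $\mathrm{poly}$ for $(dT)^{O(1)}$.

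**Assumption 2.2.** We have $d\ge\max\{4,K^{10}\}$. This can be arranged by adding $\mathrm{polylog}(T)$ dummy coordinates. It implies that $L$ is large.

### 2.2 Extensions and Tangents

We extend each loss to $\mathbb R^d$ by $f(v)=\min_{x\in\mathcal X}f(x)+\|v-x\|$. The extension is convex and 1-Lipschitz, and $f(\mathrm{Proj}_{\mathcal X}v)\le f(v)$.

**Definition 2.3 (Tangent).** A *tangent* to $f$ at $v$ is an affine function $\ell$ such that $\|\nabla\ell\|\le1$, $\ell(v)\ge f(v)-1/T$, and $f-3\le\ell\le f$ on $\mathcal X$. It follows that $\ell\le f$ on all of $\mathbb R^d$.

A tangent can be computed in time polynomial in $d$, $T$ and $\|v\|$. Run projected subgradient descent-ascent on $\min_{x\in\mathcal X}\max_{\|g\|\le1}f(x)+\langle g,v-x\rangle$ to get a pair $(\bar x,\bar g)$ with duality gap at most $1/(2T)$. Then $\ell(u)=f(\bar x)+\langle\bar g,u-\bar x\rangle-1/(2T)$ is a tangent.

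## 3 Adjustable Minorants

Our building block summarizes a loss near a point $y$, at the scale of the noise $S\zeta$. The summary is an affine minorant $\ell$, together with $k$ directions in which $\ell$ can be tilted while remaining a minorant. The more the noise costs, the more room there is to tilt. Crucially, the minorant can be tilted repeatedly, at a price of about $\sqrt d$ directions each time.

**Theorem 3.1 (Adjustable Minorants).** Let $\|y\|\le\mathrm{poly}$ and $\|S\|\le1$. There is a randomized procedure $\mathsf{Probe}(f,y,S)$ that returns an affine function $\ell$, a number $\beta>0$, and an affine map $\phi:\mathbb R^d\to\mathbb R^k$ with linear part $A^\top$, where $0\le k\le d$. It then maintains subspaces, starting from $V_0=\mathbb R^k$. When a nonzero $w_j\in V_j$ with $\|w_j\|\le1$ is *committed*, it returns $V_{j+1}\subseteq V_j\cap w_j^\perp$ with $\dim V_j-\dim V_{j+1}\lesssim\sqrt d$.

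The procedure runs in expected polynomial time. With probability $1-(dT)^{-20}$, even for adaptively chosen commits:

1. *Minorant:* $\ell\le f$ and $\|\nabla\ell\|\le1$.
2. *Flatness:* If $k>0$, then $A^\top SS^\top A=\beta^2I$, $\|A\|\le k^{-1/2}$, and $1/T\lesssim\beta k$. In particular $\beta\sqrt k\le\|S\|$.
3. *Cost of noise:* $h:=\mathbb E\,(f-\ell)(y+S\zeta)\lesssim\beta k+1/T$.
4. *Validity:* For every $j\ge0$ and $w\in V_j$ with $\|w\|\le1$, the vector $z=w_0+\dots+w_{j-1}+w$ satisfies
$$\ell(u)+2\langle z,\phi(u)\rangle\le f(u)+2/T\qquad\text{for all }u\in\mathcal X.$$

*Proof.* Let $\ell_\zeta$ be the tangent at $y+S\zeta$. Put $\ell=\mathbb E\ell_\zeta$ and $\phi_0(u)=\mathbb E[\ell_\zeta(u)\zeta]$. We treat these as known exactly, and return to sampling at the end. The linear part of $\phi_0$ is $A_0^\top$, where $A_0=\mathbb E[\nabla\ell_\zeta\,\zeta^\top]$. Bessel's inequality gives $\|A_0\|_F\le1$, and the definition of a tangent gives $h\le\operatorname{tr}(S^\top A_0)+1/T$.

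**Choosing the directions.** Let $\alpha_1\ge\dots\ge\alpha_d$ be the singular values of $S^\top A_0$. If they sum to at most $1/T$, take $k=0$. Otherwise let $k_0$ maximize $j\alpha_j$ over $j$, so that $\sum_j\alpha_j\le(1+\ln d)k_0\alpha_{k_0}$.

Let $\Theta_1$ have as columns the top $k_0$ right singular vectors, with the $j$th scaled by $\alpha_{k_0}/\alpha_j$. Let $k=\lceil k_0/2\rceil$, and let $\Theta_2$ have as columns the bottom $k$ right singular vectors of $A_0\Theta_1$. Define
$$\Theta=\frac{\Theta_1\Theta_2}{\sqrt L},\qquad\phi=\frac{\Theta^\top\phi_0}{12L},\qquad\beta=\frac{\alpha_{k_0}}{12L^{3/2}}.$$
Then $S^\top A$ is $\beta$ times an isometry. Also $\|A_0\Theta_1\Theta_2\|^2\le\|A_0\|_F^2/(k_0-k+1)\le1/k$. This proves parts 1–3.

**A potential.** For $\zeta\in\mathbb R^k$, let $l(\zeta)\in\mathbb R^{d+1}$ be the coefficient vector of the affine function
$$\mathbb E_{\zeta'}\,\ell_{\Theta\zeta+(I-\Theta\Theta^\top)^{1/2}\zeta'}-\ell .$$
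Put $\Sigma=\mathbb E[ll^\top]+T^{-2}I$. Then $\Sigma^{-1/2}l$ has mean zero, is bounded by $O(T)$, and has second moment at most $d+1$. Let $\varphi$ be $\Sigma^{-1/2}l$ minus its degree-one Hermite part.

We maintain a subspace $V$ and a probability density $\mu(\zeta)$, relative to the Gaussian measure, that depends only on the coordinates orthogonal to $V$. After the first commit, $V=w_0^\perp$ and $\mu=1$. Let $\chi=\mathbb E[\mu\varphi\mid\zeta_V]$, where $\zeta_V$ is the projection of $\zeta$ onto $V$.

Let $n=\lceil\sqrt{d+1}\rceil$, and let $\langle\cdot,\cdot\rangle_\star$ be the Gaussian inner product with Hermite degree $i$ weighted by $n^{-i}$. Our potential is $\|\chi\|_\star^2$. It starts at no more than $(d+1)/n^2\le1$, and shrinking $V$ never increases it. We will keep it at most 2.

For a unit vector $e\in V$, expand $\chi=\sum_i\mathrm{He}_i(\langle e,\zeta\rangle)\chi_i$, where the $\chi_i$ do not depend on $\langle e,\zeta\rangle$. Put $p_i=i!\,n^{-i}\|\chi_i\|_\star^2$, so that $\|\chi\|_\star^2=\sum_ip_i$. Define a quadratic form and a linear form on $V$ by
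$$\mathcal N(e)=\tfrac1n\|\partial_e\chi\|_\star^2=\sum_iip_i,\qquad b(e)=\langle\chi,\partial_e\chi\rangle_\star .$$
We assume both are known to accuracy $\epsilon_0=d^{-10}$.

**The rule.** To produce $V_j$ for $j\ge1$, remove from $V$ a top eigenvector of the estimated $\mathcal N$. Do this $Ln$ times, recomputing $\mathcal N$ each time and stopping if $V=\{0\}$. Announce as $V_j$ the kernel in $V$ of the estimated $b$.

When $w_j=Lte$ is committed, with $e$ a unit vector and $0\le t\le1/L$, multiply $\mu$ by $1+t\,\mathrm{clip}\langle e,\zeta\rangle$, where the clipping is to $[-L,L]$. Then set $V=V_j\cap e^\perp$. So $\mu$ is a product of one-dimensional densities bounded by 2, and $\mathbb E\|\chi\|^2\le\mathrm{poly}$ throughout.

**The potential stays small.** Removing $e$ from $V$ lowers the potential by $\sum_{i\ge1}p_i$. This is at least $(\mathcal N(e)-\epsilon_0)/L$, because $\sum_{i>L}ip_i\le Ln^{-L}\,\mathrm{poly}\le\epsilon_0$. A removal does not increase $\mathcal N$ on the remaining directions. Hence, for every unit $e$ that remains, the $Ln$ removals together lower the potential by at least $n(\mathcal N(e)-3\epsilon_0)$, with $\mathcal N$ evaluated after the removals.

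The commit replaces $\chi$ by $\chi_0+t\chi_1$, up to a clipping error of norm $e^{-\Omega(L^2)}$, and then shrinks $V$. We have
$$b(e)=\sum_{i\ge0}(i+1)!\,n^{-i}\langle\chi_i,\chi_{i+1}\rangle_\star ,$$
and the $i$th term is at most $\sqrt{n(i+1)p_ip_{i+1}}$ in absolute value. Since $|b(e)|\le\epsilon_0$, Cauchy–Schwarz gives $|\langle\chi_0,\chi_1\rangle_\star|\le\epsilon_0+\sqrt n\,\mathcal N(e)$. Therefore
$$\|\chi_0+t\chi_1\|_\star^2\le\|\chi\|_\star^2+2\epsilon_0+(2t\sqrt n+t^2n)\mathcal N(e)\le\|\chi\|_\star^2+2\epsilon_0+n\mathcal N(e).$$
The net increase per commit is $O(n\epsilon_0)$, and there are at most $d$ commits. So the potential stays at most 2. In particular $\|\mathbb E[\mu\varphi]\|\le\sqrt2$.

**Validity.** Fix $u\in\mathcal X$, and regard $w$ as a last commit $w_j$. The function $s(\zeta)=f(u)-\ell_\zeta(u)+1/T$ takes values in $[1/T,4]$. Writing $\bar s$ for its mean, we get $\|s\|_{1+1/L}\le(4T)^{1/L}\bar s\le2\bar s$.

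By hypercontractivity (Lemma A.1), $\langle l,(u,1)\rangle$ has $L_2$ norm at most $2\bar s$. Its degree-one coefficient vector is $\Theta^\top\phi_0(u)$. Thus
$$\|\Theta^\top\phi_0(u)\|\le2\bar s,\qquad\|\Sigma^{1/2}(u,1)\|\le\sqrt6\,\bar s.$$
An average of tangents is a minorant, so
$$\bar s\ge\mathbb E\big[\mu\,\langle l,(u,1)\rangle\big]=\big\langle\mathbb E[\mu\zeta],\Theta^\top\phi_0(u)\big\rangle+\big\langle\mathbb E[\mu\varphi],\Sigma^{1/2}(u,1)\big\rangle .$$
The last term is at least $-3.5\bar s$. Moreover $\mathbb E[\mu\zeta]=\theta(w_1+\dots+w_j)/L$, where $\theta\ge0.9$ accounts for clipping. Hence $\langle z,\Theta^\top\phi_0(u)\rangle\le(2+5L)\bar s\le6L\bar s$. This is part 4, with $1/T$ in place of $2/T$.

**Sampling.** Replace $\ell$ and $\phi_0$ by empirical averages of inverse-polynomial accuracy, after subtracting the constant $f(0)$ from all tangents when estimating $\phi_0$. Build $\Theta$ and $\phi$ from the empirical $\phi_0$. Parts 1–3 are unaffected, using $\|A_0\|_F\le2$. The proof of part 4 used only $\|\Theta\|^2\le1/L$. Since $\|z\|\le\sqrt d$, the estimation error costs at most the spare $1/T$.

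It remains to estimate $\mathcal N$ and $b$. The inner product $\langle\chi,\chi'\rangle_\star$ equals $\mathbb E\langle\chi(\xi_1),\chi'(\xi_2)\rangle$, where $\xi_a=n^{-1/2}\zeta_0+(1-1/n)^{1/2}\zeta_a$ for independent $\zeta_0,\zeta_1,\zeta_2$. Integration by parts in $\zeta_a$ replaces $\partial_e$ by the factor $\langle e,\zeta_a\rangle/\sqrt{1-1/n}$. We can sample from $\mu$ one coordinate at a time, by rejection.

Each coefficient of $\mathcal N$ and $b$ is therefore the mean of a samplable variable of polynomial variance. These coefficients depend on $\ell$, $\phi_0$ and $\Sigma\succeq T^{-2}I$ with polynomial Lipschitz constants, so estimates of those suffice. By Chebyshev's inequality, polynomially many fresh samples per estimate give the stated failure probability. ∎

## 4 Private Newton Steps with Deletion

For $0<\rho\le1$, set
$$\lambda=\max\Big\{\sqrt T,\frac{K^{10}d^{3/4}}{\sqrt\rho}\Big\},\quad\sigma=\frac1{Kd^{3/4}},\quad\tau=\frac\lambda{Kd},\quad r=\frac1{K\sqrt d},\quad\omega=\frac{\sqrt d}K,\quad\nu=\frac\lambda{K^3d^{3/4}},$$
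and let $U=r\tau\omega^2$ and $m=\lceil K^5\sqrt d\rceil$. Here $\sigma$ is the initial smoothing scale, $\tau$ is the cost of one direction, and $\omega$ is the length of one move in units of the smoothing scale. We will use
$$r\tau=\lambda\sigma^2=K^2\nu\sigma,\qquad\tau=K^3\nu\sigma\sqrt d,\qquad r\omega=K^{-2},\qquad mU\ge K\lambda,\qquad m\le d.\tag{1}$$
We assume $\lambda\le T$, since otherwise playing $0$ has regret at most $\lambda$. To *release* a vector or matrix is to publish it with independent $N(0,\nu^2)$ noise in each entry.

The algorithm has $L$ levels. In each round, a level proposes a point $\hat x$ and a noise shape $S$.

> **Algorithm 1: Round $t$**
> 1. Set $y_t^0=0$. For $i=1,\dots,L$, get $(\hat x_t^i,S_t^i)$ from level $i$ and set $y_t^i=\frac12(y_t^{i-1}+\hat x_t^i)$.
> 2. Play $\mathrm{Proj}_{\mathcal X}(y_t^L)$ and observe $f_t$.
> 3. For $i=1,\dots,L+1$, let $(\ell_t^{i-1},\phi_t^i,\beta^i_t)=\mathsf{Probe}(f_t,y_t^{i-1},S_t^i)$, where $S_t^{L+1}=0$.
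> 4. For $i=1,\dots,L$, give $(\ell_t^i,\phi_t^i,\beta^i_t)$ to level $i$.

Note that $\ell_t^i$ and $\phi_t^i$ come from different probes. We now describe one level and drop the superscript. A level runs in *phases*, each made of $m$ *epochs*. A phase starts with center $x=0$, shape $S=\sigma I$, and no stored data.

**Definition 4.1 (Record).** The *record* of a round consists of its $(\ell,\phi,\beta)$, a vector $z\in\mathbb R^k$, and an orthogonal projection $\Pi$ whose range lies in the probe's current subspace. The *pending* vector $w$ is $z$ minus the vectors committed so far. With $z^\perp=(I-\Pi)z$, define
$$\tilde\ell(u)=\ell(u)+\langle z^\perp,\phi(u)\rangle-\frac\beta{2r}\|z^\perp\|^2 .$$
To *align* the record at $x$ is to set $z\leftarrow z^\perp+\frac r\beta\Pi\phi(x)$. To *delete* directions is to shrink the range of $\Pi$, leaving $z$ unchanged.

The records $s$ of the current phase define a secret quadratic model with Hessian $rH$:
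$$\mathcal M(u)=\frac\lambda2\|u\|^2+\sum_s\Big(\tilde\ell_s(u)+\frac r{2\beta_s}\|\Pi_s\phi_s(u)\|^2\Big),\qquad H=\frac\tau{\sigma^2}I+\sum_s\frac{A_s\Pi_sA_s^\top}{\beta_s}.$$
Aligning does not change $\mathcal M$. When all records are aligned at $x$, expanding the squares gives
$$\mathcal M(u)=\frac\lambda2\|u\|^2+\sum_s\Big(\ell_s(u)+\langle z_s,\phi_s(u)\rangle-\frac{\beta_s}{2r}\|z_s\|^2+\frac r{2\beta_s}\|\Pi_sA_s^\top(u-x)\|^2\Big).\tag{2}$$
Deletion preserves alignment, so it preserves both $\mathcal M(x)$ and $\nabla\mathcal M(x)$.

Within an epoch, the level follows the regularized leader with a growing public regularizer $\psi$. Its steps are deliberately longer than Newton steps for $\mathcal M$, which is one source of negative regret. We maintain $\psi(u)=\|a(u)\|^2$, where $a(u)=(S^{-1}(u-x),\sqrt{\min\psi})\in\mathbb R^{d+1}$. Dyadic blocks are counted from the start of the epoch.

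> **Algorithm 2: An epoch**
>
> Set $\psi(u)=\psi_0(u)=\|S^{-1}(u-x)\|^2+\omega^2$ and $\hat G=0$. In each round:
> 1. Propose $S$ and $\hat x=x-P\hat G$, where $P=2SS^\top/(r\tau)$.
> 2. Create a record. If $\|\phi(x)\|\le8\beta\omega$, set $z=\frac r\beta\phi(x)$ and $\Pi=I$. Otherwise set $z=8r\omega\,\phi(x)/\|\phi(x)\|$, and let $\Pi$ project orthogonally to $z$.
> 3. For each dyadic block $J$ that ends in this round:
>    - (a) Release $\sum_{s\in J}\nabla\tilde\ell_s$.
>    - (b) Write $\sum_{s\in J}\|\Pi_s\phi_s\|^2/(\tau\beta_s)=a^\top Q_Ja$ with $Q_J$ symmetric. Release $(\tau/\sigma)Q_J$, then rescale and symmetrize to get $Q_J+E$. Let the diagonal matrix $\Lambda$ hold its eigenvalues above 1, and let $O$ hold their eigenvectors.
>    - (c) Release $(\tau/\sigma)Q_JO$, and rescale to get $N=Q_JO+E'$. Let $R_J=N\Lambda^{-1}N^\top$.
>    - (d) Set $\psi\leftarrow\psi+a^\top R_Ja/(3L)$, $x\leftarrow\arg\min\psi$, and $S\leftarrow S(I+R')^{-1/2}$, where $R'$ is the leading $d\times d$ block of $R_J/(3L)$.
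> 4. Let $\hat G$ be the sum of the releases (a) over the binary decomposition of the epoch so far. If $\|S^\top\hat G\|\ge r\tau\omega$ or $\min\psi\ge2\omega^2$, the epoch is *complete*. If it is complete or $t=T$, end it and run Algorithm 3.

Between epochs we revisit all records of the phase. To keep this private, we release only their changes.

**Definition 4.2 (Checkpoint and Wear).** Checkpoints are numbered from 1 in each phase. At checkpoint $b$, record $s$ has value
$$X_s(b)=\big[\,\nabla\ell_s+A_sz_s\ \big|\ A_s\Pi_sA_s^\top S/\beta_s\,\big],$$
and its value is 0 before it exists. For each dyadic interval $(a,b]$ of checkpoint numbers ending at $b$, we release $\sum_s(X_s(b)-X_s(a))$. Summing these over the binary decomposition of $(0,b]$, and adding the known terms, gives estimates $\hat\gamma$ of $\nabla\mathcal M(x)$ and $\hat Y$ of $HS$. The *wear* of a record is
$$\sum_{(a,b]}\Big(\|z(b)-z(a)\|^2+\beta^{-2}\big\|\Pi(b)A^\top(S(b)-S(a))\big\|_F^2\Big),$$
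summed over the finished dyadic intervals for which the record already existed at checkpoint $a$.

> **Algorithm 3: Recentering and deletion**
> 1. Align all records at $x$, and take a checkpoint.
> 2. Minimize $\|\hat\gamma+r\hat Yv\|$ over $\|v\|\le\sqrt K\omega$, to within $\nu$. Set $x\leftarrow x+Sv$ and align all records at $x$.
> 3. Each record with $\|w\|\ge1/2$ commits $w$, and intersects the range of $\Pi$ with the returned subspace.
> 4. Repeat:
>    - (a) Each record deletes the left singular vectors of $\Pi A^\top S$ with singular value above $K\beta$. Each record with wear at least $K^{11}k$ sets $\Pi=0$.
>    - (b) Take a checkpoint, and form the symmetric part of $S^\top\hat Y/\tau$.
>    - (c) If it has a unit eigenvector $e$ with eigenvalue above 100, *halve*: $S\leftarrow S(I-ee^\top/2)$. Otherwise, if it has one with eigenvalue below 2, *double*: $S\leftarrow S(I+ee^\top)$. Otherwise stop.

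We add two safeguards. Every released quantity is a sum of contributions from records. A record contributes zero from the moment its total squared Frobenius contribution would exceed $K^{12}$. Also, the algorithm stops releasing and plays 0 forever if a loop in step 4 exceeds $(dT)^2$ iterations, if $\|S\|>22\sigma$, or if $\|\hat x\|>d^3$.

The next four lemmas hold together on an event $\mathcal E$ of probability at least $1-(dT)^{-10}$. Their proofs are in Appendix B. Let $G$ be the exact sum of the $\nabla\tilde\ell_s$ over the epoch so far, and let $x_t^*=x-PG$ be the noiseless version of the proposal in round $t$.

**Lemma 4.3 (Regularizer).** Let $Q=\sum_s\|\Pi_s\phi_s\|^2/\beta_s$, with sums taken over the current epoch. After every round,
$$Q\lesssim\tau\psi,\qquad0.99\,\psi\le\psi_0+Q/\tau,\qquad\tau\sum_J\operatorname{tr}R_J\lesssim\sum_s\beta_sk_s .$$

**Lemma 4.4 (Negative Regret).** Over an epoch of $n'$ rounds and the following call to Algorithm 3, the value $\mathcal M(x)$ increases by at least $\sum_t\ell_t(x_t^*)-O(n'/\lambda)+0.2U$. If the epoch is incomplete, the same holds with $-0.01U$ in place of $0.2U$. Pending vectors always have norm at most 1.

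For a phase, let $\mathsf B=\sum_s\beta_sk_s$ and $\mathsf Z=\sum_s\frac{\beta_s}{2r}\|z_s\|^2$, evaluated at its end. The first measures the cost of the noise. The second appears in (2) with a negative sign.

**Lemma 4.5 (Deletions Are Paid For).** In every phase, $\mathsf B\lesssim\tau d+\mathsf Z/K$. The safeguards are never triggered.

**Lemma 4.6 (Noise).** For each level $i$ there is a random variable $M_i$ with $\mathbb E[M_i\mathbf 1_{\mathcal E}]\le1$ and
$$\sum_{t=1}^T\Big(\ell_t^i(y_t^{i-1}+\hat x_t-x_t^*)-\ell_t^{i-1}(y_t^{i-1})\Big)-M_i\ \lesssim\sum_{\text{phases}}(\mathsf B+\tau d).$$

**Theorem 4.7 (Privacy, Regret, and Computation).** Let the losses be convex and 1-Lipschitz, and let $0<\rho\le1$. Algorithm 1 satisfies:

1. *Privacy:* It is $\rho$-zCDP.
2. *Regret:* Against every oblivious adversary, its expected regret is
$$O(\sqrt T)+\frac{d^{3/4}\,\mathrm{polylog}(dT)}{\sqrt\rho}.$$
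3. *Computation:* It runs in expected time polynomial in $d$ and $T$.

In particular, for $\varepsilon\le1$ and $\delta\le1/e$, taking $\rho=\varepsilon^2/(9\log(1/\delta))$ gives $(\varepsilon,\delta)$-differential privacy with regret $O(\sqrt T)+d^{3/4}\sqrt{\log(1/\delta)}\,\mathrm{polylog}(dT)/\varepsilon$.

**Remark 4.8.** The regret is $O(\sqrt T)$, which is optimal even without privacy, once $T\ge\tilde\Omega(d^{3/2}/\varepsilon^2)$. For shorter horizons it is within a factor $\tilde O(d^{1/4})$ of the stochastic lower bound. We do not prove that $3/4$ is the best exponent, and we have not optimized the logarithmic factors or the running time.

Theorem 4.7 is proved in Appendix C.

## Appendix

## A Probabilistic Tools

**Lemma A.1 (Hypercontractivity [Nel73]).** If $\|\Theta\|^2\le\kappa\le1$, then $\zeta\mapsto\mathbb E_{\zeta'}\,s(\Theta\zeta+(I-\Theta\Theta^\top)^{1/2}\zeta')$ has Gaussian $L_2$ norm at most $\|s\|_{1+\kappa}$.

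**Lemma A.2 (Standard Tail Bounds).** A standard Gaussian matrix with at most $d+1$ rows and columns has operator norm at most $L\sqrt d$, except with probability $e^{-\Omega(L^2)}$. Also $\Pr[\chi^2_p>4p]\le e^{-p/2}$.

**Lemma A.3.** Let $\mathcal C$ be symmetric and convex, let $S$ be invertible, and suppose $\Pr[S\zeta\in\mathcal C]\ge1/2$. A centered Gaussian vector with covariance at most $SS^\top/L^2$ lies in $\mathcal C$, except with probability $e^{-\Omega(L^2)}$.

*Proof.* The set $S^{-1}\mathcal C$ contains the ball of radius $1/2$, since otherwise it lies in a slab of Gaussian measure below $1/2$. Its gauge is therefore 2-Lipschitz, with median at most 1. Gaussian concentration proves the claim for covariance $SS^\top/L^2$. Anderson's inequality extends it to smaller covariances. ∎

## B Proofs of Lemmas in Section 4

Let $\mathcal E$ be the event that all probes succeed, that every noise matrix has operator norm at most $L\nu\sqrt d$, and that the tail events named in B.1 and B.4 hold. There are polynomially many releases, so a union bound gives $\Pr[\mathcal E]\ge1-(dT)^{-10}$. On $\mathcal E$, the errors of $\hat G$, $\hat\gamma$ and $\hat Y$ are $\lesssim\nu\sqrt d$.

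We prove Lemmas 4.3–4.5 together, by induction along the execution. The invariant at the start of an epoch is that all records are aligned at $x$, and
$$\tau I\preceq S^\top HS\preceq101\tau I,\qquad\|\nabla\mathcal M(x)\|\le\nu\sqrt{Kd},\qquad\|\Pi_sA_s^\top S\|\le K\beta_s,\qquad\|w_s\|<\tfrac12.\tag{3}$$
This holds at the start of a phase. Since $H\succeq\tau I/\sigma^2$, it gives $\|S\|\le11\sigma$. That bound persists through the epoch, because $S$ is only multiplied on the right by contractions.

### B.1 Proof of Lemma 4.3

A new record has $\|\Pi\phi(x)\|\le8\beta\omega$ and $\|A^\top S\|\le\beta$. Since $\psi$ only increases, for the rest of the epoch
$$\|\Pi\phi\|^2/\beta\le65\,\beta\,\psi.\tag{4}$$
This quadratic form has rank at most $k$. So the record's term in $\tau Q_J$ has trace at most $65\beta k$, and Frobenius norm at most $65\beta\sqrt k=O(\sigma)$.

Fix a block $J$, and let $k_J$ be the number of columns of $O$. The rescaled noise has standard deviation $\varsigma=\nu\sigma/\tau=1/(K^3\sqrt d)$, so $\|E\|,\|E'\|\le1/4$. Hence $\frac34\Lambda\preceq O^\top Q_JO\preceq\frac54\Lambda$. The Schur complement $Q_J-Q_JO(O^\top Q_JO)^{-1}O^\top Q_J$ vanishes on the range of $O$ and lies between $0$ and $\frac54I$. Using $(X+Y)(X+Y)^\top\preceq2XX^\top+2YY^\top$ in both directions, we get
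$$Q_J\preceq3R_J+2I,\qquad R_J\preceq\tfrac52Q_J+2E'E'^\top.\tag{5}$$

The first inequality gives $a^\top Q_Ja\le9L\psi$ after the update. Every prefix of the epoch is a union of at most $L$ blocks, so $Q\lesssim\tau\psi$. The second inequality, together with $k_J\le\frac43\operatorname{tr}Q_J$, gives $\operatorname{tr}R_J\le3\operatorname{tr}Q_J$. This proves the trace bound.

Summing the second inequality over blocks gives $\psi\le\psi_0+Q/\tau+W$, where $W=\sum_J\|E_J'^\top a_J\|^2$ and $a_J$ is the map $a$ used for block $J$. It remains to show $W\le\psi/100$. We do so by induction over updates, viewing all these polynomials as quadratic forms on $\mathbb R^{d+1}$.

By the induction hypothesis and (5), after the next update $\psi\le5(\psi_0+Q/\tau)$. This is at most $\mathrm{poly}\cdot\psi_0$, because $\|A_s\|\le1$, $1/\beta_s\le\mathrm{poly}$, and each record was created at a center with $\psi_0(x)\le2\omega^2$. Hence also $W\le\mathrm{poly}\cdot\psi_0$.

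Next, $\|O^\top N-\Lambda\|\le1/2$ gives $O^\top R_JO\succeq I/4$. So each update multiplies $\det\psi$ by at least $(1+1/(12L))^{k_J}$. It follows that $\sum_Jk_J\lesssim d$, and the matrices $E'_J$ have at most $Kd$ columns in total.

Fix a net of $\{\psi_0=1\}$ with sufficiently small inverse-polynomial mesh in the norm $\sqrt{\psi_0}$. It has $e^{O(dL)}$ points. For each net point, the inner products of the successive noise columns with the corresponding unit vectors $a_J/\|a_J\|$ are independent $N(0,\varsigma^2)$, because each column is fresh. We include in $\mathcal E$ the event that, at every net point, the first $Kd$ squares sum to at most $4Kd\varsigma^2$ (Lemma A.2).

Since $\|a_J\|^2\le\psi$, we get $W\le4\psi/K^5$ on the net. The seminorms $\sqrt W$ and $\sqrt\psi$ are at most $\mathrm{poly}\cdot\sqrt{\psi_0}$, and $\psi\ge\psi_0$. So $W\le\psi/100$ everywhere. ∎

### B.2 Proof of Lemma 4.4

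Put $\Gamma=\|S^\top G\|/(r\tau)$. By (1), the noise in $\hat G$ and the gradient of a single round each change this quantity by $\lesssim\omega/K$. Shrinking $S$ does not increase it. So $\Gamma\le2\omega$ always, and a complete epoch ends with $\Gamma\ge0.9\omega$ or $\min\psi\ge2\omega^2$.

**The learner's loss.** We first check that $\ell_t(x_t^*)\le\tilde\ell_t(x_t^*)$. If $\Pi=I$ the two are equal. Otherwise $\|S^{-1}(x_t^*-x)\|=2\Gamma\le4\omega$, so
$$\langle z,\phi(x_t^*)\rangle\ge\|z\|(8\beta\omega-4\beta\omega)=\frac\beta{2r}\|z\|^2 .$$

The point $x_t^*$ minimizes $\sum_{s<t}\tilde\ell_s+\frac{r\tau}4\psi$, whose Hessian is $P^{-1}$. Adding $\tilde\ell_t$ raises the minimum by $\tilde\ell_t(x_t^*)-\frac12\nabla\tilde\ell_t^\top P\nabla\tilde\ell_t$, and increasing $\psi$ raises it further. Here $\|\nabla\tilde\ell_t\|\le2$ and $\|P\|\le242/\lambda$.

Let $x_e$, $\omega_e^2=\min\psi$ and $\Gamma$ be the values at the end of the epoch, and let $F=\sum_t\tilde\ell_t$. Telescoping gives
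$$\sum_t\ell_t(x_t^*)\le F(x_e)+r\tau\Big(-\Gamma^2+\frac{\omega_e^2-\omega^2}4\Big)+O(n'/\lambda).\tag{6}$$

**The model's value.** Let $\mathcal M_0$ and $x_0$ be the model and center at the start of the epoch. At its end, $\mathcal M=\mathcal M_0+F+\frac r2Q$. By (1) and (3), $|\langle\nabla\mathcal M_0(x_0),u-x_0\rangle|\le r\tau\psi_0(u)/200$. The quadratic term of $\mathcal M_0$ around $x_0$ is at least $\frac{r\tau}2(\psi_0-\omega^2)$. With Lemma 4.3,
$$\mathcal M(u)\ge\mathcal M_0(x_0)+F(u)+r\tau\big(0.49\,\psi(u)-0.5\,\omega^2\big).\tag{7}$$
The right side has minimum $\mathcal M_0(x_0)+F(x_e)+r\tau(-\Gamma^2/1.96+0.49\omega_e^2-0.5\omega^2)$. Subtracting (6),
$$\min\mathcal M-\mathcal M_0(x_0)-\sum_t\ell_t(x_t^*)\ge r\tau\big(0.48\,\Gamma^2+0.24\,\omega_e^2-0.25\,\omega^2\big)-O(n'/\lambda).$$
Since $\omega_e\ge\omega$, the first term on the right is at least $-0.01U$, and it is at least $0.2U$ for a complete epoch. The new center has value at least $\min\mathcal M$, and deletions preserve that value. This proves the claimed increase.

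**Restoring the invariant.** Lemma 4.3 and (4) show that the last round multiplies $\psi$ by $\lesssim1$. So $\omega_e\lesssim\omega$, and $\mathcal M(x_e)-\mathcal M_0(x_0)-F(x_e)\lesssim U$. Also $F(u)\ge F(x_e)-2r\tau\omega\sqrt{\psi(u)}$. Comparing with (7), the minimizer of $\mathcal M$ has $\psi\lesssim\omega^2$, so it is feasible in step 2 of Algorithm 3.

For every feasible $v$ we have $r\|v\|\le1$. Hence $\hat\gamma+r\hat Yv$ estimates $\nabla\mathcal M(x_e+Sv)$ with error $\lesssim\nu\sqrt d$. The new center therefore has gradient of norm $\lesssim\nu\sqrt d$, as (3) requires.

Both points at which records are aligned have $\psi\le2K\omega^2$. So each $z_s$ ends up within $rK\sqrt{2K}\,\omega\le1/4$ of its value at the start of the epoch, or at its creation. A new record starts with $\|z\|\le8r\omega<1/2$. Thus pending vectors have norm at most 1, and norm below $1/2$ after step 3. They lie in the probe's current subspace, because $z$ moves only within the range of $\Pi$.

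Step 4 begins with $S^\top HS\lesssim\tau I$, by (3) and Lemma 4.3. While $\|S\|\le22\sigma$, the estimate of $S^\top HS/\tau$ has error $\lesssim K^{-3}$, which is below 1. So a doubling occurs only when $S^\top HS\preceq101\tau I$, and hence $\|S\|\le11\sigma$. It follows that at all times
$$\|S\|\le22\sigma,\qquad\|S^\top HS\|\lesssim\tau.\tag{8}$$
When the loop stops, (3) holds again. We bound the length of the loop next. ∎

### B.3 Proof of Lemma 4.5

The first two estimates below hold for every initial part of a phase.

**Changes of shape.** Let $N_\downarrow$ and $N_\uparrow$ count halvings and doublings. Let $\mathsf v=\sum_J\operatorname{tr}R_J$, so $\mathsf v\lesssim\mathsf B/\tau$. Give each direction of record $s$ the *weight* $\beta_s$. Let $\mathsf B_1$ be the total weight deleted by the singular value test.

Consider $\operatorname{tr}(S^\top HS)/\tau$, which starts at $d$. A new record adds at most $\beta k/\tau$, and a doubling adds at most 9. A halving removes at least 74. A direction deleted by the singular value test removes at least $K^2\beta/\tau$. No other operation increases it. So
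$$74N_\downarrow+K^2\mathsf B_1/\tau\le d+\mathsf B/\tau+9N_\uparrow .$$
Tracking $\log_2|\det S|$ and using $\|S\|\le22\sigma$ gives $N_\uparrow\le N_\downarrow+\mathsf v+5d$. Therefore
$$N_\downarrow+N_\uparrow+\mathsf v\lesssim d+\mathsf B/\tau,\qquad\mathsf B_1\lesssim(\tau d+\mathsf B)/K^2.\tag{9}$$
Since $\mathsf B\le11\sigma\sqrt d\,T\le\tau T$, no loop reaches $(dT)^2$ iterations.

**Total wear.** Fix a dyadic interval $(a,b]$. Let $\bar H=\sum_sA_s\Pi_s(b)A_s^\top/\beta_s$, summed over the records that existed at checkpoint $a$. Throughout the interval $\bar H\preceq H$, so $\|\bar H^{1/2}S\|\lesssim\sqrt\tau$ by (8). Using $\|X\|_F^2\le\|X\|\,\|X\|_{\rm nuc}$,
$$\sum_s\beta_s^{-1}\big\|\Pi_s(b)A_s^\top(S(b)-S(a))\big\|_F^2=\big\|\bar H^{1/2}(S(b)-S(a))\big\|_F^2\lesssim\tau\sum\|\Delta\|_{\rm nuc}.$$
The last sum is over the updates $S\leftarrow S(I+\Delta)$ in the interval. Over the phase, these nuclear norms total at most $N_\downarrow+N_\uparrow+\mathsf v$.

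Realigning records after a move $v$ of the center changes them by $\sum_s\beta_s\|\Delta z_s\|^2\le r^2v^\top Hv$, with $H$ restricted to the records in question. This is $\lesssim r^2\tau K\omega^2\le\tau$. There are at most $2m$ such moves. By the triangle inequality, disjoint intervals contribute $\lesssim\tau m^2$ in total.

There are $O(L)$ interval lengths. With (9), we conclude that $\sum_s\beta_s\,\mathrm{wear}_s\lesssim\mathsf B+K^{10}\tau d$. So the weight deleted by the wear test is $\lesssim(\mathsf B+\tau d)/K$.

**Deletions at creation and at commits.** A record that loses a direction at creation keeps its component along that direction, so $\|z\|\ge8r\omega$ forever. It contributes at least $32\beta r\omega^2\ge K\beta$ to $\mathsf Z$.

A record with $j$ commits has $\|z\|^2\ge j/4$, because its committed and pending vectors are orthogonal. It contributes at least $\beta jK\sqrt d/8$ to $\mathsf Z$, and its commits delete weight $\lesssim\beta j\sqrt d$. So these two kinds of deletion have total weight $\lesssim\mathsf Z/K$.

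**Surviving directions.** Let $\bar\Pi_t$ be the final projection of record $t$. Put $B_t=A_t\bar\Pi_tA_t^\top/\beta_t$ and $\bar H_t=\tau I/\sigma^2+\sum_{s\le t}B_s$. Let $S_t$ be the shape proposed in round $t$. Projections only shrink, so (8) gives $S_t^\top\bar H_tS_t\lesssim\tau I$. The surviving weight is
$$\sum_t\operatorname{tr}(S_t^\top B_tS_t)\lesssim\tau\sum_t\operatorname{tr}(\bar H_t^{-1}B_t)\le\tau\log\frac{\det\bar H_{\rm end}}{\det\bar H_0}\lesssim\tau d,$$
because $\|B_t\|\le\mathrm{poly}$.

Every direction survives or is deleted in one of these ways. So $\mathsf B\lesssim\tau d+(\mathsf Z+\mathsf B)/K$, and we absorb the last term into the left side.

**The safeguards.** At every checkpoint, $\|A\|^2\le1/k$, $\|\Pi A^\top S\|\le K\beta$ and $\|z\|^2\le k$. Hence $\|X\|_F\lesssim K$. The $O(L)$ intervals that straddle a record's creation, or its removal by the wear test, contribute $\lesssim K^2$ in squared norm. Later intervals contribute zero. For any interval in between,
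$$\|X(b)-X(a)\|_F^2\le\frac1k\Big(\|z(b)-z(a)\|^2+\beta^{-2}\|\Pi(b)A^\top(S(b)-S(a))\|_F^2+K^2\operatorname{rank}(\Pi(a)-\Pi(b))\Big).$$
The ranks sum to at most $k$ for each interval length. At most two checkpoints occur between wear tests, and each adds wear $\lesssim K^2k$. So the record's total squared contribution at checkpoints is $\lesssim K^{11}$. By (4), its total in Algorithm 2 is $\lesssim1$. The limit $K^{12}$ is never reached.

Finally, (8) bounds $\|S\|$, and $\|\hat x\|=O(m\sigma\sqrt K\omega)\le d^3$. ∎

### B.4 Proof of Lemma 4.6

Fix a level $i$ and an epoch. Write $y_t=y_t^{i-1}$, $g_t=\nabla\ell_t^i$ and $g_t^-=\nabla\ell_t^{i-1}$. Let $h_t$ be the quantity $h$ of the probe at $(y_t,S_t)$. Let $\eta_J$ be the noise in release 3(a) for block $J$, and let $J'$ be the interval of rounds that use this release if the epoch does not end. Then
$$\hat x_t-x_t^*=-P_t\sum_{J:\,t\in J'}\eta_J,$$
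and the sum has at most $L$ terms.

**Independence.** The lower levels depend on level $i$ only through $S_t$. Within the epoch, the updates of $\psi$ and $S$ use only the maps $\phi_t^i$ and the noise in steps 3(b) and 3(c).

Consider the *continued* process, in which the lower levels run as usual and level $i$ updates $\psi$ without ever ending the epoch. It defines $(y_t,S_t,\ell_t^{i-1},h_t)$ for all later $t$, independently of the epoch's $\eta_J$. It agrees with the real process until the epoch ends.

**Comparing the two gradients.** Define
$$\mathcal C_t=\{v:(f_t-\ell_t^{i-1})(y_t\pm v)\le4h_t\},\qquad D_t=\ell_t^{i-1}(y_t)-\ell_t^i(y_t)+4h_t.$$
The set $\mathcal C_t$ is symmetric and convex. By Markov's inequality, $\Pr[S_t\zeta\in\mathcal C_t]\ge1/2$. Since $\ell_t^i\le f_t$,
$$|\langle g_t-g_t^-,v\rangle|\le D_t\qquad\text{for all }v\in\mathcal C_t.\tag{10}$$
In particular $D_t\ge0$.

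By (1), $KP_t\eta_J$ has covariance at most $(22/K)^2S_tS_t^\top$. Using Lemma A.3, we include in $\mathcal E$ the event that $KP_t\eta_J\in\mathcal C_t$ for all $t\in J'$. Then
$$\langle g_t-g_t^-,\hat x_t-x_t^*\rangle\le LD_t/K.\tag{11}$$

Now apply Lemma A.3 and (10) to a fresh $\eta\sim N(0,\nu^2I)$. For any set of rounds, with probability at least 0.9 over $\eta$, we have $|\langle\sum_tP_t(g_t-g_t^-),\eta\rangle|\le\sum_tD_t/K$. This implies the deterministic bound
$$\nu\Big\|\sum_tP_t(g_t-g_t^-)\Big\|\le\sum_tD_t/K.\tag{12}$$

**Partial sums.** Let $Y_J(t)=\sum_{s\in J',\,s\le t}P_sg_s^-$. Let $\mathsf v_s$ be the sum of $\operatorname{tr}R$ over the blocks that end in round $s$. From $\Gamma\le2\omega$ we get $\|PG\|=O(\sigma\omega)$ and $\|(P_s-P_{s+1})G\|=O(\sigma\omega\mathsf v_s)$, where $G$ includes round $s$. Summation by parts over any interval of the real epoch therefore gives
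$$\Big\|\sum_sP_s\nabla\tilde\ell_s\Big\|=O(\sigma\omega)\Big(1+\sum_s\mathsf v_s\Big).$$
By (1), $\nu\sigma\omega=\tau/K^4$ and $\nu\|P_s(\nabla\tilde\ell_s-g_s)\|\le\beta_sk_s$. Combining these with (12), for every $t$ in the real epoch,
$$\nu\|Y_J(t)\|\le\frac\tau2+c_J,\qquad c_J=\sum_{s\in J'\cap\text{epoch}}\Big(\tau\mathsf v_s+\beta_sk_s+\frac{D_s}K\Big).\tag{13}$$

**The stopping time.** In the continued process, follow $Y_J$ to the end of $J'$, or stop just before $\nu\|Y_J\|$ first exceeds $\tau$. Call the result $\bar Y_J$. Both $\bar Y_J$ and the event that block $J$ is released are independent of $\eta_J$. Hence
$$M_i=-\sum_{\text{released }J}\langle\eta_J,\bar Y_J\rangle,$$
summed over all epochs, has mean zero. There are at most $LT^2$ possible pairs of an epoch start and a block, and each term has second moment at most $\tau^2$. So $\mathbb E[M_i\mathbf 1_{\mathcal E}]\le1$ by Cauchy–Schwarz.

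We include in $\mathcal E$ the event that $|\langle\eta_J,Y_J(t)\rangle|\le L\nu\|Y_J(t)\|$ for all $J$ and $t$ in the continued process. Let $t_e$ be the last round of the epoch. Then
$$\sum_t\langle g_t^-,\hat x_t-x_t^*\rangle=-\sum_J\langle\eta_J,Y_J(t_e)\rangle .$$

There are two ways to have $Y_J(t_e)\ne\bar Y_J$. The epoch may have ended before $J'$ did, which happens for at most $L$ released blocks. Or the threshold was exceeded during the real epoch, in which case $c_J\ge\tau/2$ by (13). In both cases, replacing $Y_J(t_e)$ by $\bar Y_J$ costs at most $L(2\tau+c_J)$. The total cost in the epoch is $\lesssim\tau+\sum_Jc_J$.

Finally, the summand in the lemma equals $4h_t-D_t+\langle g_t,\hat x_t-x_t^*\rangle$. The term $-D_t$ absorbs all multiples of $D_t/K$ from (11) and (13). By Theorem 3.1 and Lemma 4.3, what remains in a phase is $\lesssim\mathsf B+\tau m+1\lesssim\mathsf B+\tau d$. ∎

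## C Proof of Theorem 4.7

**Privacy.** Fix the random coins of all probes. The centers, shapes, regularizers and plays are functions of the earlier releases. A record is a function of its own loss and the earlier releases.

So for two loss sequences that differ in one round, the conditional means of the $j$th release differ by a quantity $\Delta_j$ determined by the earlier releases. The first safeguard gives $\sum_j\|\Delta_j\|_F^2\le4LK^{12}$ on every transcript, whether or not $\mathcal E$ holds.

Let $p$ and $p'$ be the two densities of the transcript so far. As in [FZ21],
$$(p/p')^\alpha\exp\Big(-\frac{\alpha(\alpha-1)}{2\nu^2}\sum_j\|\Delta_j\|_F^2\Big)$$
is a martingale of mean 1 under $p'$. The Rényi divergence of order $\alpha$ is therefore at most $2\alpha LK^{12}/\nu^2$. This is at most $\alpha\rho$, because $\nu\ge K^7/\sqrt\rho$. Averaging over the coins and post-processing preserve the bound.

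**Regret.** Fix $u\in\mathcal X$ and work on $\mathcal E$. At the end of a phase, (2) and $\|\nabla\mathcal M(x)\|\le\lambda$ give
$$\mathcal M(x)\le\frac\lambda2\|u\|^2+\sum_t\big(\ell_t(u)+\langle z_t,\phi_t(u)\rangle\big)-\mathsf Z+\frac{\|\nabla\mathcal M(x)\|^2}{2\lambda}\le\sum_t\big(\ell_t(u)+\langle z_t,\phi_t(u)\rangle\big)+\lambda-\mathsf Z .$$
The phase began with $\mathcal M(x)=0$. If it has $n'$ rounds and $j$ complete epochs, Lemma 4.4 yields
$$\sum_t\ell_t(x_t^*)\le\sum_t\big(\ell_t(u)+\langle z_t,\phi_t(u)\rangle\big)+2\lambda-\mathsf Z-0.2jU+O(n'/\lambda).\tag{14}$$

By Lemma 4.5, the cost of this phase in Lemma 4.6 is $\lesssim(\lambda+\mathsf Z)/K$, and so is at most $\lambda+\mathsf Z$. Adding it to (14) leaves an overhead of $3\lambda-0.2jU+O(n'/\lambda)$. Every phase but the last has $j=m$, and then $3\lambda-0.2jU\le0$ by (1). The total overhead of the level is $O(\lambda+T/\lambda)=O(\lambda)$.

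Let $F_i=\sum_t\ell_t^i(y_t^i)$. Since $\ell_t^i$ is affine,
$$2\ell_t^i(y_t^i)=\ell_t^i(x_t^*)+\ell_t^i(y_t^{i-1}+\hat x_t-x_t^*).$$
We conclude that
$$2F_i\le F_{i-1}+\sum_t\big(\ell_t^i(u)+\langle z_t^i,\phi_t^i(u)\rangle\big)+M_i+O(\lambda).$$

Unroll this recursion, using $F_0\le\sum_t\ell_t^0(u)+T$ and $2^{-L}T\le1$. The terms from round $t$ regroup as
$$2^{-L}\big(\ell_t^0+\langle z_t^1,\phi_t^1\rangle\big)(u)+\sum_{i=1}^{L-1}2^{i-1-L}\big(\ell_t^i+2\langle z_t^{i+1},\phi_t^{i+1}\rangle\big)(u)+\tfrac12\ell_t^L(u).$$
Each bracket now pairs a minorant with the map from the same probe. By Theorem 3.1, each bracket is at most $f_t(u)+2/T$, as is $\ell^L_t(u)$. The weights sum to 1.

The top probe has $S=0$, so $f_t(y_t^L)-\ell_t^L(y_t^L)\lesssim1/T$. Hence, on $\mathcal E$,
$$\sum_tf_t(\mathrm{Proj}_{\mathcal X}y_t^L)-\sum_tf_t(u)\le O(\lambda)+\sum_{i=1}^L2^{i-1-L}M_i .$$
Outside $\mathcal E$ the regret is at most $T$. The expected regret is therefore $O(\lambda)$, which is the stated bound.

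**Computation.** There are $O(LT)$ probes, and each receives at most $d$ commits. The second safeguard keeps their inputs polynomially bounded, and it bounds the number of checkpoints by a polynomial. Step 2 of Algorithm 3 is a least squares problem over a ball, and all other steps are linear algebra or projections onto $\mathcal X$. The claim follows from Theorem 3.1. ∎
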